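# A Tight Lower Bound for Approximate Multipoint Evaluation with Black-Box Arithmetic and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobel and Sagraloff evaluate a polynomial of degree $n$ at $n$ points to $L$ bits with $\tilde O(nL)$ bit operations when $L$ dominates. Their algorithm calls approximate multiplication and division as black boxes, and it runs all $\log n$ levels of a remainder tree at full precision. We show that this logarithm is inherent in the black-box approach.

Consider algorithms built from approximate multiplications, divisions and comparisons that are correct for all errors within the requested tolerances. Each operation is charged its length times its precision, and linear operations are free. Let $L\ge\log^2 n$, and allow at most $2^{nL^{1-\varepsilon}}$ computation paths, for a fixed $0<\varepsilon<1/2$. Then the optimal cost of evaluating a polynomial of norm at most one at $n$ points in the unit disk is $\Theta(nL\log\min(n,L))$. The lower bound is a version of Strassen's degree bound in which only operations of high precision are counted. In the same model, and for dominating $L$, interpolation and the refinement of well-separated roots of a real polynomial cost $\Theta(nL\log n)$ on nearly equispaced points. These are not lower bounds for Turing machines.

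**Keywords:** approximate arithmetic, mixed precision, multipoint evaluation, degree bound, near-critical values, polynomial interpolation, root refinement

## 1. Introduction

Let $F\in\mathbb C[T]$ have degree less than $n$ and $\|F\|_1\le1$, and let $x_1,\dots,x_n$ lie in the closed unit disk. We ask how much arithmetic, and at which precision, is needed to approximate all values $F(x_i)$ with error at most $2^{-L}$.

Kobel and Sagraloff [10] run the remainder tree of Moenck and Borodin [13] in approximate arithmetic and obtain a bit complexity of $\tilde O(n(L+n))$; see also Kirrinnis [9]. Moroz [14] later achieved $\tilde O(nL)$ for all $L$. The output has $nL$ bits, so only logarithmic factors are left to improve. For dominating $L$, the algorithm in [10] passes operands with a total of $\Theta(nL\log n)$ bits to its subroutines for multiplication and division.

In other problems, a logarithm of this kind disappears when the precision is allowed to vary. Newton's iteration $v\mapsto v+v(1-av)$ for $1/a$ uses about $2\log L$ products, but their precisions sum to $O(L)$ [5]. Only the last product $av$ needs substantially more than $L/2$ significant bits. One might similarly hope to evaluate $F$ at low precision and then correct the result with $O(n)$ products at full precision.

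Known lower bounds do not exclude this. Strassen's degree bound [16] shows that exact multipoint evaluation needs $\Omega(n\log n)$ multiplications and divisions. Related bounds are known for computation trees [3], for limits of circuits [8], and for trees with approximate output [6]. They count operations regardless of precision. The closest work on the precision of individual operations is that of Liu [11], who charges each product its precision and allows free linear operations. Liu fixes the dimensions and the number of products, describes the optimal allocations as $L\to\infty$, and gives explicit bounds for bilinear maps. In a bilinear formula, the products of low precision can be deleted, which leads to a bound by border rank. Newton's iteration shows that they cannot be deleted from a general program. We know of no earlier result that makes the factors $L$ and $n\log n$ multiply.

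Our main result does so. We consider algorithms that use multiplication, division and comparison only through their error guarantees. Suppose that $L\ge\log^2n$ and that there are at most $2^{nL^{1-\varepsilon}}$ computation paths. We prove that the operations of precision $\Omega(L)$ have total length
$$\Omega(n\log\min(n,L)),$$
however many operations of lower precision are used. Thus the cost, that is, the sum of length times precision over all operations, is $\Omega(nL\log\min(n,L))$. The remainder tree attains this bound for $L\ge n$, and its combination with Moroz's covering attains it for smaller $L$ (Theorem 10). Some restriction on the number of paths is necessary, because $2^{O(nL)}$ paths allow table lookup.

The proof has three steps. We first replace all operations of low precision by a norm on a space of small dimension. Correct outputs then give *near-critical* points of a quartic polynomial (Section 2.2). Next, we show that for many inputs the output lies close to a variety of small dimension and degree (Section 2.3). The difficulty is to lose only $O(\log n)$ bits here, although there are up to $n\log n$ variables; we achieve this by using the symmetry of the Hessian. Finally, the graph of $(x_i)\mapsto(x_i^d)$ cannot stay close to such a variety (Section 2.4).

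The second step is in the spirit of Yomdin's quantitative Sard theorem [17]. It borrows a grid argument going back to Vitushkin (see [18]) and a deformation from real algebraic geometry (see [2]). The last step combines monomial counting, as in Schönhage's proof of the degree bound [15], with the classical use of auxiliary polynomials that vanish to high order.

The bound also holds for algorithms that guess a result and then verify it. This lets us transfer it to two applications discussed in [10]: *polynomial interpolation* (Section 3.1) and the *refinement of real roots* of polynomials with real coefficients (Section 3.2).

We treat errors as arbitrary within their tolerances, as is usual in error analysis [7]. Our bounds say nothing about savings from exact arithmetic on short pieces of a number, or from sharing work inside the multiplication routine. We have not optimized any constants.

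## 2. The Cost of Approximate Multipoint Evaluation

Logarithms are to base two. A complex number is a pair of reals, and a polynomial is its coefficient vector. We write $|X|$ for the Lebesgue measure of a set $X$, and $x^d:=(x_1^d,\dots,x_n^d)$ for $x\in\mathbb R^n$.

**Definition 1 (Numerical algorithm).** For given $n$ and $L$, a *numerical algorithm* is a finite rooted tree of instructions acting on exactly given inputs. Each instruction has its own integer parameters $k\ge0$ and $\ell,b,\rho\ge1$, and is of one of four kinds.

1. A *linear operation* returns an exact affine combination of earlier values, with arbitrary real constants. It is free.
2. A *multiplication* requires polynomials $f,g$ of degree at most $k$ with $\|f\|_1,\|g\|_1\le2^b$. It returns any $h$ of degree at most $2k$ with $\|h-fg\|_1\le2^{-\ell}$. It has *length* $k+1$ and *precision* $\ell+b+\log(k+1)$.
3. A *division* requires $\deg f\le2k$, $\deg g=k$, $\|f\|_1\le2^b$, $1\le\|g\|_1\le2^b$, and that the roots of $g$ have modulus at most $2^\rho$. It returns any $Q,R$ with $\deg Q\le k$, $\deg R<k$ and $\|f-Qg-R\|_1\le2^{-\ell}$. It has length $k+1$ and precision $\ell+b+k\rho$.
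4. A *comparison* requires a real $t$ with $|t|\le2^b$. It may branch left if $t\le2^{-\ell}$, and it may branch right if $t\ge-2^{-\ell}$. It has length $1$ and precision $\ell+b$. No other instruction branches.

A *run* is any execution that obeys these rules. The algorithm *solves* a problem if every run on a valid input meets all requirements and outputs the result with error at most $2^{-L}$. Its *cost* is the maximum, over these runs, of the sum of length times precision. Its *branching* $B$ is the logarithm of the number of leaves.

Multiplication and division are the subroutines of [10, Theorems 3 and 5]. There, an instruction of cost $t$ takes $O(\mu(t))$ bit operations, where $\mu(t)$ is the time for multiplying $t$-bit integers. The case $k=0$ gives scalar arithmetic. Since scaling is free, a small residual can be processed at low precision.

The *exact run* on an input returns all products, quotients and remainders without error, and branches right exactly if $t\ge0$.

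For $f,g$ as in a division, with $g_k$ the leading coefficient of $g$, we have
$$\|f\operatorname{div}g\|_1\le 2^{k(\rho+2)}\|f\|_1/|g_k|\le2^{b+5k\rho}. \tag{1}$$
Indeed, the reversed quotient is a truncation of the reversal of $f$ times $g_k^{-1}\prod_{g(\zeta)=0}(1-\zeta T)^{-1}$. The moduli of the first $k+1$ coefficients of the product sum to at most $\binom{2k}{k}2^{k\rho}$. The second inequality follows from $1\le\|g\|_1\le|g_k|(1+2^\rho)^k$.

### 2.1. From Algorithms to Systems of Constraints

**Definition 2 (System).** A *system* consists of affine maps $x,y:\mathbb R^M\to\mathbb R^n$ and finitely many *constraints* $(a,a',a'',p)$. Here $a,a',a''$ are affine functions on $\mathbb R^M$, and $p\ge1$ is the *precision*. A point $w\in\mathbb R^M$ is

- an *exact solution* if $|a|,|a'|\le1$ and $aa'=a''$ hold at $w$ for every constraint;
- an *approximate solution* if $|a|,|a'|\le2$ and $|aa'-a''|\le2^{-p}$ hold at $w$ for every constraint.

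The system *certifies $d$-th powers to $L$ bits* on a measurable set $X\subseteq[0,1]^n$ if, for every $\xi\in X$, there is an exact solution with $x(w)=\xi$, and every approximate solution with $x(w)=\xi$ satisfies $\|y(w)-\xi^d\|_\infty\le2^{-L}$.

We use three kinds of conditions, each of which is expressed by constraints.

A *range condition* $|t|\le\lambda$, for an affine function $t$, is the constraint $(t/\lambda,0,0,1)$. Approximate solutions satisfy $|t|\le2\lambda$.

A *sign condition* is the constraint $(v,v,2^{-b}t,\ell+b)$, with a new unknown $v$. It can be satisfied exactly if $0\le t\le2^b$. Approximate solutions satisfy $t\ge-2^{-\ell}$.

A *product condition* concerns polynomials $f,g,h$ of degrees at most $k,k,2k$ whose coefficients are affine functions. Put $p:=\ell+2b+3+\lceil\log(2k+1)\rceil$. For each $(2k+1)$-th root of unity $\omega$, introduce four unknowns for the four real products in $2^{-b}f(\omega)\cdot2^{-b}g(\omega)$, each with a constraint of precision $p$. Add two range conditions with $\lambda=2^{-p}$ that compare the resulting real and imaginary parts with those of $2^{-2b}h(\omega)$. These $6(2k+1)$ constraints can be satisfied exactly if $h=fg$ and $\|f\|_1,\|g\|_1\le2^b$. Approximate solutions satisfy $|(h-fg)(\omega)|\le2^{2b+3-p}$ for all $\omega$, and hence $\|h-fg\|_1\le2^{-\ell}$.

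**Lemma 3.** *Fix a root-to-leaf path in a numerical algorithm that solves some problem. There is a set of constraints, with the inputs among the unknowns and the outputs affine in the unknowns, such that:*

1. *If the exact run on a valid input follows the path, then it extends to an exact solution.*
2. *Every approximate solution with a valid input describes a run, and so has a correct output.*
3. *An instruction of length $m$ and precision $p$ contributes at most $12m$ constraints, each of precision at most $12p$.*

*Proof.* Take the inputs and the results of multiplications and divisions as unknowns. Every value on the path is affine in them. Use a product condition for each multiplication, and a sign condition on $t$ or $-t$ for each comparison. For a division, use the product condition for $Q$, $g$ and $f-R$, with $b+5k\rho$ in place of $b$. The first claim follows from the requirements and (1). The second follows by induction along the path, and the third from the counts above. □

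### 2.2. Removing the Constraints of Low Precision

The number of constraints of low precision is unrestricted, so it must not enter any dimension. Near an exact solution, these constraints survive all sufficiently small perturbations. We retain only the norm in which the perturbations have to be small.

**Lemma 4.** *Suppose that a system certifies $d$-th powers to $L\ge1$ bits on $X$, with $|X|>0$. Let $0\le K\le L$, and let $s$ be the number of constraints of precision greater than $L-K$. Then there are an integer $N$ with $n\le N\le3n+3s$, a real polynomial $G(x,z)$ of degree at most four in $x\in\mathbb R^n$ and $z=(y,u)\in\mathbb R^n\times\mathbb R^{N-n}$, and a measurable $X'\subseteq X$ with $|X'|\ge|X|/2$, such that the following holds for $\eta:=32N^22^{-K}$.*

*For all $x\in X'$ and $\gamma\in[0,1]^n$, some $z=(y,u)\in[-3,3]^N$ satisfies*
$$\|y-x^d\|_\infty\le\eta\quad\text{and}\quad\|\nabla_zG(x,z)-(\gamma,0)\|_2\le\eta. \tag{2}$$

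*Proof.* Call the $s$ constraints *fine*. Let $\pi:\mathbb R^M\to\mathbb R^{2n+3s}$ be the affine map that lists $x$, $y$, and the three functions of each fine constraint. Let $\pi_0$ be its linear part.

For $\Delta\in\mathbb R^M$, let $|\Delta|_*$ be the largest modulus at $\Delta$ of the linear parts of the $x_i$, the $y_i$, and the functions in *all* constraints. On the image of $\pi_0$, put
$$\|v\|:=\min\{|\Delta|_*:\pi_0\Delta=v\}.$$
The minimum is attained because it is the value of a linear program, and it defines a norm because $\|v\|\ge\|v\|_\infty$. By Auerbach's lemma, the image has a basis $v_1,\dots,v_m$, with $m\le2n+3s$, such that
$$\|u\|_\infty\le\Big\|\sum_k u_kv_k\Big\|\le\|u\|_1\quad\text{for all }u\in\mathbb R^m. \tag{3}$$

Fix an exact solution $w^*$ with $x(w^*)\in X$, and parametrize the image of $\pi$ as $\pi(w^*)+\sum u_kv_k$. The components of $\pi$ become affine functions of $u$. Put $N:=n+m$ and
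$$S(x,y,u):=\|x-x(u)\|_2^2+\|y-y(u)\|_2^2+\sum_{\text{fine}}\big(a(u)a'(u)-a''(u)\big)^2 .$$

Fix $\xi\in X$ and an exact solution $w_0$ with $x(w_0)=\xi$. Let $z_0=(y_0,u_0)$ be the corresponding point, so that $S(\xi,z_0)=0$. At $w_0$ and at $w^*$, all constraint functions lie in $[-1,1]$ and all $y_i$ lie in $[-1/2,3/2]$. Hence $|w_0-w^*|_*\le2$, and (3) gives $z_0\in[-2,2]^N$.

Put $\sigma:=2^{K-L}/4$ and $r:=\sigma/\sqrt N$. We claim that
$$S(\xi,z)=0\ \text{ and }\ \|z-z_0\|_2\le r\quad\Longrightarrow\quad\|y-\xi^d\|_\infty\le2^{-L}. \tag{4}$$
We have $\|u-u_0\|_1\le\sigma$. By (3), there is a $w$ with $|w-w_0|_*\le\sigma$ whose image under $\pi$ has coordinates $u$. At $w$, all $|a|$ and $|a'|$ are at most $1+\sigma\le2$, and the fine constraints satisfy $aa'=a''$. Every other constraint satisfies
$$|aa'-a''|\le3\sigma+\sigma^2\le2^{K-L}\le2^{-p}.$$
So $w$ is an approximate solution with $x(w)=\xi$ and $y(w)=y$, which proves (4).

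Now put $\kappa:=4n2^{-L}/r^2$. For $\lambda>0$ and $\gamma\in[0,1]^n$, minimize
$$\Phi(z):=\lambda S(\xi,z)-\langle\gamma,y-y_0\rangle+\kappa\|z-z_0\|_2^2$$
over the ball $\|z-z_0\|_2\le r$. The minimum is at most $\Phi(z_0)=0$.

By (4), $S(\xi,\cdot)$ is positive on the compact part of the ball where $\|y-\xi^d\|_\infty\ge2^{1-L}$. For all large $\lambda$, we therefore have $\Phi>0$ on that part, for every $\gamma$. On the rest of the ball, $\|y-y_0\|_1\le3n2^{-L}$, so $\Phi\ge n2^{-L}>0$ at its points on the boundary sphere. A minimizer is thus an interior point with $\|y-\xi^d\|_\infty<2^{1-L}\le\eta$. Since $\nabla\Phi$ vanishes there,
$$\|\lambda\nabla_zS(\xi,z)-(\gamma,0)\|_2\le2\kappa r=32n\sqrt N\,2^{-K}\le\eta .$$

Let $X_\lambda$ be the set of $x\in X$ for which (2) can be satisfied, for every $\gamma$, with $G=\lambda S$. It is the intersection of $X$ with a semialgebraic set. Every point of $X$ lies in $X_\lambda$ for all large $\lambda$. By Fatou's lemma, $|X_\lambda|\ge|X|/2$ for some $\lambda$. □

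### 2.3. From Near-Critical Points to a Variety

In this section, $G$, $X'$ and $\eta$ are as in Lemma 4, and $j$ is an integer with $1\le j\le n$. We have no bound on the coefficients of $G$, and we will not need one. Define
$$H(x,\gamma,z):=\eta^{-2}\|\nabla_zG(x,z)-(\gamma,0)\|_2^2+\frac1N\sum_{k=1}^N(z_k/3)^8-2$$
and $A_{x,\gamma}:=\{z:H(x,\gamma,z)\le0\}$. This compact set contains the points provided by Lemma 4.

For a $j$-element set $I\subseteq\{1,\dots,n\}$, let $V_I$ be the set of $(x,\gamma,z)$ at which $\partial H/\partial z_k=0$ for all $k\in\{1,\dots,N\}\setminus I$. The first summand of $H$ has degree at most six. The equations of $V_I$ therefore have the form
$$z_k^7=R_k(x,\gamma,z),\qquad\deg R_k\le5\qquad(k\notin I). \tag{5}$$
By repeated substitution, every polynomial agrees on $V_I$ with one of no larger total degree that has degree at most six in each $z_k$, $k\notin I$. In particular, once $x$, $\gamma$ and $z_I:=(z_i)_{i\in I}$ are fixed, only finitely many points of $V_I$ remain, because the polynomial functions on them form a space of finite dimension.

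The following estimate is the core of the proof. It gains a factor of $\eta$ for each of the $j$ coordinates.

**Lemma 5.** *Let $A^I_{x,\gamma}\subseteq\mathbb R^j$ be the image of $A_{x,\gamma}$ under $z\mapsto z_I$. For every $x$,*
$$\int_{[0,1]^n}|A^I_{x,\gamma}|\,d\gamma\le2^{9N}(20N\eta)^j .$$

*Proof.* Fix $x$ and all $\gamma_i$ with $i\notin I$. It suffices to bound the integral over $\gamma_I\in[0,1]^j$. Let $V\subseteq\mathbb R^j\times\mathbb R^N$ be the set of $(\gamma_I,z)$ that satisfy (5). Its projection to $(\gamma_I,z_I)$ has finite fibers, so $\dim V\le2j$. Let $\Sigma$ be the part of $V$ where $H\le0$ and $\gamma_I\in[0,1]^j$.

Given $z\in A_{x,\gamma}$, minimizing $H$ with $\gamma$ and $z_I$ fixed yields a point of $\Sigma$. The integral thus equals the measure of the image of $\Sigma$ under $(\gamma_I,z_I)$. Partition $\Sigma$ into finitely many smooth semialgebraic manifolds. Those of dimension less than $2j$ have images of measure zero. Let $\Sigma'$ be the disjoint union of the others.

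Put $q:=\nabla_zG-(\gamma,0)$. The Hessian of $G$ is symmetric, so $\sum_kd(\partial G/\partial z_k)\wedge dz_k=0$. In other words,
$$\sum_{i\in I}d\gamma_i\wedge dz_i=-\sum_{k=1}^Ndq_k\wedge dz_k .$$
Taking $j$-th exterior powers and dividing by $j!$ gives
$$\bigwedge_{i\in I}(d\gamma_i\wedge dz_i)=(-1)^j\sum_{J}\ \bigwedge_{k\in J}(dq_k\wedge dz_k), \tag{6}$$
where $J$ runs over the $j$-element subsets of $\{1,\dots,N\}$.

Integrate the absolute values in (6) over $\Sigma'$ and apply the area formula to both sides. With $\psi_J:=(q_J,z_J)$, the measure of the image is at most
$$\sum_J\int_{\mathbb R^{2j}}\#\big(\Sigma'\cap\psi_J^{-1}(t)\big)\,dt .$$
On $\Sigma$, we have $|q_k|\le\sqrt2\,\eta$ and $|z_k|\le3(2N)^{1/8}$. So each integrand vanishes outside a box of measure at most $(20N\eta)^j$.

Since $\dim V\le2j$, the set $V\cap\psi_J^{-1}(t)$ is finite for almost all $t$. It is defined by equations of degree at most seven in at most $2N$ variables. By Milnor's theorem [12], a subset of $\mathbb R^m$ defined by equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ connected components. The integrand is therefore at most $13^{2N}\le2^{8N}$ almost everywhere. There are at most $2^N$ sets $J$. □

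For $W\subseteq\mathbb R^{2n}$, let $\operatorname{HF}_W(D)$ be the dimension of the space of restrictions to $W$ of real polynomials of degree at most $D$.

**Theorem 6.** *Put $\delta:=40N\,2^{11N/j}\eta$. There are a set $W\subseteq\mathbb R^{2n}$ with*
$$\operatorname{HF}_W(D)\le2^{4N}\binom{D+n+j}{n+j}\quad\text{for all }D$$
*and a measurable $X''\subseteq X'$ with $|X''|\ge|X'|/2$ such that, for each $x\in X''$, some $(x,y)\in W$ satisfies $\|y-x^d\|_\infty\le\delta$.*

*Proof.* Put $h:=\delta/2$, and choose $\gamma\in[0,1]^n$ and $\theta\in[0,h)^n$ uniformly and independently. Say that $y_i$ is *on the grid* if $y_i\in\theta_i+h\mathbb Z$. Call $x$ *good* if every point of $A_{x,\gamma}$ has fewer than $j$ of its $y$-coordinates on the grid.

For fixed $x$, $\gamma$ and $I$, the expected number of points of $\theta_I+h\mathbb Z^j$ in $A^I_{x,\gamma}$ is $|A^I_{x,\gamma}|/h^j$. By Lemma 5, a given $x$ fails to be good with probability at most
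$$2^n\,2^{9N}(20N\eta/h)^j=2^{n-2N}\le1/2 .$$
By Fubini's theorem, we can fix $\gamma$ and $\theta$ such that the good points of $X'$ form a set $X''$ of measure at least $|X'|/2$.

Let $W$ consist of all $(x,y)$ with $(x,\gamma,y,u)\in V_I$ for some $u$ and some $I$. By (5), the polynomials of degree at most $D$ are spanned, on each of these at most $2^n$ slices, by at most $7^N\binom{D+n+j}{n+j}$ monomials. This gives the bound on $\operatorname{HF}_W$.

For $x\in X''$, take $(y^{(1)},u^{(1)})\in A_{x,\gamma}$ as in (2), and a closed cell $\mathcal C$ of the grid $\theta+h\mathbb Z^n$ that contains $y^{(1)}$. Let $(y,u)$ minimize $H(x,\gamma,\cdot)$ over $\mathcal C\times\mathbb R^{N-n}$. This point lies in $A_{x,\gamma}$, so fewer than $j$ of its $y$-coordinates are on the grid. The derivatives of $H$ with respect to all other coordinates of $z$ vanish. Hence $(x,y)\in W$, and $\|y-x^d\|_\infty\le h+\eta\le\delta$. □

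### 2.4. The Distance of Powers from a Variety

**Lemma 7.** *Let $d\ge2$ and $0<\delta\le1/d$, and let $W\subseteq\mathbb R^{2n}$ satisfy $4^n\operatorname{HF}_W(2nd)<d^{2n}$. Let $Y\subseteq[0,1]^n$ be measurable, and suppose that for each $x\in Y$ some $(x,y)\in W$ satisfies $\|y-x^d\|_\infty\le\delta$. Then*
$$|Y|\le5^n(8d^3\delta)^{n/(2d^2)} .$$

*Proof.* The polynomials $P(x,y)$ of degree less than $d$ in each variable form a space of dimension $d^{2n}$. There are at most $4^n$ partial derivatives in $y$ of order less than $n$, including order zero. The vanishing of each on $W$ imposes at most $\operatorname{HF}_W(2nd)$ linear conditions. So all of them vanish on $W$ for some $P\ne0$. Scale $P$ so that its largest coefficient has modulus one.

The polynomial $g(x):=P(x,x^d)$ has the same coefficients as $P$, and its degree in each variable is less than $d^2$. For $x\in Y$ and the corresponding $y$, the polynomial $\phi(t):=P(x,y+t(x^d-y))$ vanishes to order $n$ at zero. For complex $t$ with $|t|\le1/(d\delta)$, we have $|\phi(t)|\le d^{2n}(1+2/d)^{nd}\le(8d^2)^n$. The Schwarz lemma gives
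$$|g(x)|=|\phi(1)|\le(8d^3\delta)^n\quad\text{for }x\in Y. \tag{7}$$

It remains to show that $g$ is rarely this small. Put $\nu:=1/(2d^2)$, and let $f\neq0$ be univariate with roots $\zeta_1,\dots,\zeta_m$, where $m\le d^2$. For $t\in[0,1]$,
$$\frac{\|f\|_1}{|f(t)|}\le\prod_{i}\frac{1+|\zeta_i|}{|t-\zeta_i|}\le\prod_i\Big(1+\frac2{|t-\zeta_i|}\Big).$$
The square root of each factor on the right has integral at most $1+\sqrt2\cdot2\sqrt2=5$. Since $m\nu\le1/2$, Hölder's inequality gives $\int_0^1|f|^{-\nu}\le5\|f\|_1^{-\nu}$.

The norm $\|f\|_1$ is at least the modulus of any one coefficient. We may therefore integrate over one variable of $g$ at a time, each time keeping the coefficient that leads to the largest coefficient of $g$. This yields $\int_{[0,1]^n}|g|^{-\nu}\le5^n$. Now apply Markov's inequality and (7). □

### 2.5. Approximate Multipoint Evaluation: The Lower Bound

**Theorem 8 (Degree bound at high precision).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $d\ge C$, $\beta\ge0$, and*
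$$C\big(d^2(1+\beta)+\log n\big)\le K\le L .$$
*If a system certifies $d$-th powers to $L$ bits on a set $X$ with $|X|\ge2^{-\beta n}$, then more than $\frac1{48}n\log d$ of its constraints have precision greater than $L-K$.*

*Proof.* Suppose not. Then Lemma 4 applies with $N\le3n+\frac1{16}n\log d$. Use Theorem 6 with $j:=\lfloor n/2\rfloor\ge n/3$. Since $\binom{2nd+n+j}{n+j}\le(9d)^{3n/2}$, we get
$$4^n\operatorname{HF}_W(2nd)\le2^{14n}d^{n/4}(9d)^{3n/2}<d^{2n}$$
if $C$ is large enough. Moreover, $\delta=640N^3\,2^{11N/j-K}$ and $N/j=O(\log d)$, so
$$\log(1/\delta)\ge K-O(\log n+\log d). \tag{8}$$
In particular, $\delta\le1/d$. Lemma 7, applied to $X''$, gives
$$\tfrac14\,2^{-\beta n}\le5^n(8d^3\delta)^{n/(2d^2)},$$
and hence $\log(1/\delta)\le2d^2(\beta+4)+\log(8d^3)$. For large $C$, this contradicts (8). □

From now on, we fix $0<\varepsilon<1/2$ and assume that $n$ is sufficiently large in terms of $\varepsilon$. Constants in lower bounds may depend on $\varepsilon$. We set
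$$d:=\lfloor\min(n,L)^{\varepsilon/3}\rfloor .$$

**Corollary 9.** *Let $L\ge\log^2n$. A system that certifies $d$-th powers to $L/3$ bits on a set of measure at least $2^{-4nL^{1-\varepsilon}}$ has $\Omega(n\log\min(n,L))$ constraints of precision greater than $L/6$.*

*Proof.* Apply Theorem 8 with $L/3$ in place of $L$, with $K=L/6$, and with $\beta=4L^{1-\varepsilon}$. Its hypothesis holds because $d^2(1+\beta)+\log n=O(L^{1-\varepsilon/3})$. □

**Theorem 10.** *Let $L\ge\log^2n$. Consider the evaluation, to $L$ bits, of a polynomial $F$ with $\deg F<n$ and $\|F\|_1\le1$ at $n$ points in the closed unit disk.*

1. *Every numerical algorithm for this problem with $B\le nL^{1-\varepsilon}$ has a run in which the instructions of precision greater than $L/72$ have total length $\Omega(n\log\min(n,L))$. Its cost is therefore*
$$\Omega(nL\log\min(n,L)).$$
*This holds even if the algorithm is only correct for $F=T^d$ and points in $[0,1]$.*
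2. *Some numerical algorithm with $B=O(n\log n)$ solves the problem at cost $O(nL\log\min(n,L))$. For $L\ge n$, it makes no comparisons.*

*Proof.* Fix $F=T^d$. The leaves reached by the exact runs partition $[0,1]^n$ into at most $2^B$ semialgebraic sets. One of them, $X$, has measure at least $2^{-B}$. Apply Lemma 3 to its path, and let $y$ be the real part of the output. The resulting system certifies $d$-th powers to $L$ bits on $X$. The first claim follows from Corollary 9 and part 3 of Lemma 3. The second is proved in Appendix A.1. □

*Remark 11 (Bit complexity).* Let $L\ge n$, and price a multiplication or division of cost $t$ at $\mu(t)$, as in [10]. Assume that $\mu(t)/t$ is nondecreasing and that $\mu(t^2)=O(t\mu(t))$. An algorithm as in part 1 whose comparisons have precision at most $L/72$ then pays $\Omega(n\log n\cdot\mu(L/72))=\Omega(\mu(nL)\log n)$. The remainder tree pays $O(\mu(nL)\log n)$, so it is optimal in this class up to a constant factor.

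*Remark 12 (Almost all bits are needed).* Consider a straight-line program for the problem of Theorem 10 that uses linear operations and real products with operands scaled to $[-1,1]$. A product with error tolerance $2^{-p}$ is a single constraint of precision $p$. For $L\ge n^\varepsilon$, Theorem 8 with $\beta=0$, $K=n^\varepsilon$ and exponent $\lfloor n^{\varepsilon/3}\rfloor$ shows that $\Omega(n\log n)$ products have $p>L-n^\varepsilon$.

*Remark 13 (Branching).* Part 1 fails if $B=O(nL)$ is allowed. Bisection with rescaling locates each $x_i$ to $L+O(\log n)$ bits by $O(L)$ comparisons of constant precision. At a leaf, each $F(x_i)$ is then approximated by a fixed linear form in the coefficients of $F$. The total cost is $O(nL)$.

## 3. Applications

Both applications use nearly equispaced real points. For $1\le i\le n$, let $J_i:=[\frac{i-3/4}{n},\frac{i-1/4}{n}]$. If $x_i\in J_i$ for all $i$, then $|x_i-x_k|\ge|i-k|/(2n)$, and so
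$$\prod_{k\ne i}|x_i-x_k|\ge\frac{(i-1)!\,(n-i)!}{(2n)^{n-1}}\ge2^{-O(n)}. \tag{9}$$
All exact results below are real, so we may assume that the outputs are real.

### 3.1. Polynomial Interpolation

The input consists of points $x_i\in J_i$ and values $v_i\in[-2,2]$. The task is to approximate the interpolating polynomial $F_v$ of degree less than $n$ to $L$ bits in the 1-norm. By (9), the parameters of [10, Theorem 10] are $\Gamma=V=1$ and $\Lambda=O(n)$.

In exact arithmetic, interpolation and evaluation are known to be equivalent up to a few polynomial multiplications [4]. Here the reduction is immediate, because a system may guess the values and check them.

Suppose that $L\ge\log^2n$, and consider an interpolation algorithm with $B\le nL^{1-\varepsilon}$. There is a set $X\subseteq\prod J_i$ of measure at least $(2n)^{-n}2^{-B}$ such that the exact runs on the inputs $(x,x^d)$, $x\in X$, follow one path. Take the constraints of this path, with output $\tilde F$. Add the range conditions $|v_i|\le1$, and range conditions with $\lambda=2^{-L}$ for the coefficients of $\tilde F-T^d$. Put $y:=v$.

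For $x\in X$, the exact run on $(x,x^d)$ gives an exact solution. In an approximate solution with this $x$, we have $|v_i|\le2$, so the input is valid and $\|\tilde F-F_v\|_1\le2^{-L}$. It follows that
$$|v_i-x_i^d|\le\|F_v-T^d\|_1\le(2n+1)2^{-L}\le2^{-L/3}.$$
Corollary 9 applies, and the added constraints have precision one. Together with the upper bound in Appendix A.2, this proves the following.

**Theorem 14.** *For $L\ge\log^2n$, every numerical algorithm with $B\le nL^{1-\varepsilon}$ for the above interpolation problem has cost $\Omega(nL\log\min(n,L))$. For $L\ge n$, the optimal cost of such algorithms is $\Theta(nL\log n)$.*

*Remark 15.* The Taylor shift, which [10] reduces to evaluation and interpolation, is cheaper. For $\|F\|_1\le1$ and $|m|\le1$, the classical method [1] obtains $F(m+T)$ from $n$ scalar products and one polynomial product, at precision $L+O(n\log n)$. Its cost is $O(nL)$ for $L\ge n\log n$.

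### 3.2. Refinement of Real Roots

Now a valid input is a monic $F\in\mathbb R[T]$ of degree $n$ with one root in each $J_i$. The task is to approximate these roots, in order, to $L$ bits. The coefficients are arbitrary reals; our argument does not apply to integer polynomials of bounded height.

Suppose that $L\ge C'n$ for a large absolute constant $C'$, and consider an algorithm with $B\le nL^{1-\varepsilon}$. We perturb $F$ so that its $i$-th root moves by about $-t\,x_i^d$, where $t:=2^{-L/2}$.

Let $J_i'$ be the middle half of $J_i$. For $x\in\prod J_i'$, put $F_x:=\prod(T-x_i)$, and divide with remainder:
$$T^dF_x'=U_xF_x+E_x .$$
By (1) and (9), there is a power of two $\Theta=2^{O(n)}$ that bounds the norms of $F_x$, $U_x$ and $E_x$, and such that $\sigma_cF_x(c)\ge1/\Theta$ at every endpoint $c$ of an interval $J_i$. The signs $\sigma_c=\pm1$ do not depend on $x$, and they are opposite at the two ends of each $J_i$. For large $C'$, both $F_x$ and $F_x+tE_x$ are therefore valid. On a set $X$ of measure at least $(4n)^{-n}2^{-2B}$, their exact runs follow a fixed pair of paths.

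We form a system whose unknowns include $x$, a monic $F$ of degree $n$, and polynomials $U$ and $E$ of degree less than $n$. Take the constraints of the two paths, with inputs $F$ and $F+tE$ and outputs $\tilde\xi$ and $\tilde\xi'$. Add the following $O(n)$ constraints:

1. range conditions with $\lambda=\Theta$ for the coefficients of $E$;
2. sign conditions for $\sigma_cF(c)-1/\Theta$, with tolerance $1/(2\Theta)$;
3. a product condition for $UF=T^dF'-E$, with norm bound $\Theta$ and tolerance $2^{-L}$;
4. the range conditions $|\tilde\xi_i-x_i|\le2^{-L}$.

Put $y:=(x-\tilde\xi')/t$. For $x\in X$, the polynomials $F_x,U_x,E_x$ and the two exact runs give an exact solution.

Consider an approximate solution with $x\in X$. By conditions 1 and 2, we have $\sigma_cF(c)\ge1/(2\Theta)>2n\Theta t\ge|tE(c)|$. So $F$ and $F+tE$ are valid, with roots $\xi_i,\xi_i'\in J_i$. It follows that $|\tilde\xi_i'-\xi_i'|\le2^{-L}$ and, by condition 4, that $|\xi_i-x_i|\le3\cdot2^{-L}$.

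Write $F=(T-\xi_i)F_i$ and $\varphi_i:=E/F_i$. By (9), both $\varphi_i$ and its derivative are bounded by $2^{O(n)}$ on $J_i$. The equation $(F+tE)(\xi_i')=0$ reads
$$\xi_i-\xi_i'=t\,\varphi_i(\xi_i').$$
Hence $|\xi_i-\xi_i'|$ and $|\varphi_i(\xi_i')-\varphi_i(\xi_i)|$ are at most $2^{O(n)}t$. Evaluating condition 3 at $\xi_i$, where $F'(\xi_i)=F_i(\xi_i)$, gives $|\varphi_i(\xi_i)-\xi_i^d|\le2^{O(n)-L}$. Altogether,
$$|y_i-x_i^d|\le4\cdot2^{-L}/t+2^{O(n)}t+3d\,2^{-L}\le2^{-L/3}.$$

By Corollary 9, the system has $\Omega(n\log n)$ constraints of precision greater than $L/6$. Only $O(n)$ constraints were added, so one of the two paths contributes $\Omega(n\log n)$ of them. The upper bound is again in Appendix A.2.

**Theorem 16.** *There is an absolute constant $C'$ such that, for $L\ge C'n$, every numerical algorithm with $B\le nL^{1-\varepsilon}$ for the above refinement problem has cost $\Omega(nL\log n)$. For $L\ge n^2$, the optimal cost of such algorithms is $\Theta(nL\log n)$.*

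## A. Appendix

The algorithms below are known [10, 13, 14]. We check that their cost contains no further logarithmic factors.

### A.1. Proof of Theorem 10, Part 2

**Lemma 17.** *Let $k\ge2$ be a power of two. A polynomial of degree less than $k$ and norm $2^{O(k)}$ can be evaluated to $L$ bits at $k$ points in the closed unit disk, without comparisons, at cost $O(k(L+k)\log k)$.*

*Proof.* Run the subproduct tree and the remainder tree with $\ell=L+C_1k$, $b=C_1k$ and $\rho=1$, for a large constant $C_1$. Reset the leading coefficient of each computed subproduct to one.

An exact subproduct $g$ of degree $m$ has norm at most $2^m$. By induction, its computed version satisfies $\|\tilde g-g\|_1\le8^m2^{-\ell}$. Since $|g|\ge1$ on the circle $|T|=2$, Rouché's theorem places all roots of $\tilde g$ inside this circle.

When $f$ is divided by $\tilde g$, the results $Q,R$ are the exact quotient and remainder of a polynomial within $2^{-\ell}$ of $f$. By (1), their norms are at most $2^{O(m)}(\|f\|_1+1)$. The degrees $m$ along a branch sum to less than $k$, so all these norms are $2^{O(k)}$, with constants independent of $C_1$. At a root $x_i$ of $g$,
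$$|R(x_i)-f(x_i)|\le2^{-\ell}+\|Q\|_1\|\tilde g-g\|_1\le2^{O(k)-\ell}.$$
These errors sum to at most $2^{-L}$ along the branch. Each of the $\log k$ levels has total length $O(k)$ and precision $O(L+k)$. □

Let $k$ be the least power of two with $k\ge2L+4$. If $k>n$, then $L=\Omega(n)$, and we apply Lemma 17 with $n$ rounded up to a power of two.

Otherwise, we use the covering of Moroz [14]. For $|c|\le1$, put $r_c:=\frac14\max(1-|c|,k/n)$. The unit disk is covered by $O(n/k)$ disks $D(c,r_c/2)$: the annulus at distance about $2^{-i}$ from the boundary needs $O(2^i)$ of them, and we stop at $2^{-i}\approx k/n$.

By $O(\log n)$ comparisons of precision $O(\log n)$, we confine each point to a square of diameter at most $1/(8n)$. This square lies in one of the disks $D(c,r_c)$, to which we assign the point. This step has cost $O(n\log^2n)=O(nL)$ and branching $O(n\log n)$.

On $|T|\le4$, the polynomial $F(c+r_cT)$ is bounded by $(1+k/n)^n\le e^k$. Its $i$-th coefficient is thus at most $e^k4^{-i}$ in modulus. Its truncation to degree less than $k$ has norm at most $2e^k$, and has error at most $2(e/4)^k\le2^{-L-1}$ on the unit disk. The truncation is obtained from $F$ by linear operations.

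Split the points assigned to each disk into groups of $k$, padding the last group. There are $O(n/k)$ groups. By Lemma 17, evaluation to $L+1$ bits costs $O(k^2\log k)$ per group, and so $O(nL\log L)$ in total. □

### A.2. The Upper Bounds in Theorems 14 and 16

For interpolation, we follow [10, Section 3.1]. Compute $g=\prod(T-x_i)$ by a balanced tree, the values $g'(x_i)$ by Lemma 17, and the weights $v_i/g'(x_i)$ by scalar divisions. Then assemble the Lagrange sum up the tree, with two products per node. By (9), all quantities are bounded by $2^{O(n)}$. With tolerance $2^{-\ell}$, a node of degree $m$ multiplies the errors of its children by $2^{O(m)}$ and adds at most $2^{O(n)-\ell}$. Precision $O(L+n)$ therefore suffices, and the cost is $O(nL\log n)$ for $L\ge n$. No comparisons are made.

For refinement, let $L\ge n^2$. By (9), the quotient $F(c)/(c-\xi_i)$ has a known sign and modulus at least $2^{-O(n)}$ for $c\in J_i$. For any constant $C_2$, we can thus find $C_2n$ bits of all roots by $O(n)$ rounds of simultaneous bisection at precision $O(n)$. By Lemma 17, this costs $O(n^3\log n)$. The branching is $O(n^2)$, which is at most $nL^{1-\varepsilon}$.

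Near the roots, we have $|F'|\ge2^{-O(n)}$ and $|F''|\le2^{O(n)}$. If $C_2$ is large, a Newton step at precision $O(\ell)$ therefore turns $\ell\ge C_2n$ correct bits into $3\ell/2$. For all roots together, such a step consists of two multipoint evaluations and $n$ scalar divisions, and costs $O(n\ell\log n)$. These costs form a geometric series with sum $O(nL\log n)$. □
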